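# Planning in Switching Non-Stationary Markov Decision Processes: The Error of Averaging and a Matching Hardness Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Switching Non-Stationary Markov Decision Process (SNS-MDP), a hidden Markov chain selects the dynamics and reward at each step. Amiri and Magnússon solve such a process by averaging its modes. We show that averaging is exact in general only for i.i.d. switching, and we determine, up to a universal constant, how accurate any efficient method can be. Let $\Delta^\star$ be the discounted total variation distance from the hidden chain to the nearest i.i.d. sequence. Policy iteration on a suitable mixture of the modes loses at most $2\Delta^\star$ against the best memoryless policy. Our main theorem is that, for every fixed non-i.i.d. chain and every discount factor $\gamma$, guaranteeing a loss of $10^{-8}\Delta^\star$ is NP-hard. For two symmetric modes with correlation $\rho$, this gives a transition at $|\rho|\asymp\sqrt{1-\gamma}$. Well below that scale, averaging is nearly optimal. Well above it, telling an optimal value near one from an optimal value near zero is NP-hard.

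## 1 Introduction

Most guarantees in Reinforcement Learning (RL) concern environments whose rules stay fixed. In practice, the rules often depend on an operating condition that the agent cannot see, such as the quality of a wireless channel. The SNS-MDP of Amiri and Magnússon [1] models this condition by a finite Markov chain, and asks for the best policy that uses only the current observable state.

The approach of [1] is to weight the modes by their stationary probabilities and solve the resulting stationary MDP. Theorem 1 of [1] asserts that this preserves the value of every policy. The assertion is false when successive modes are dependent, because the observable state then carries information about the current mode. This leaves two questions. How large is the error? Can a better algorithm remove it?

We answer both questions for every hidden chain. Our contributions are the following:

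1. We compute the exact worst-case evaluation error of every fixed mixture of the modes. The stationary weights can be worse than the best weights by a factor of order $1/(1-\gamma)$.

2. We prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm improves on the worst-case loss of the best mixture by more than an absolute constant factor. The constant does not depend on the number of modes, the mixing time or the discount factor. This is the main result.

3. We show that the stationary weights of [1] are themselves optimal up to a constant factor when every row of the chain dominates a constant fraction of the stationary distribution.

4. For two symmetric modes, we show that the best efficiently achievable loss is of order $\gamma\min\{1,|\rho|/\sqrt{1-\gamma}\}$, and that it tends to the whole range of values as $|\rho|/\sqrt{1-\gamma}\to\infty$.

Complete proofs follow the references.

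## 2 Related Work

Optimizing memoryless policies in partially observable MDPs is NP-hard, for deterministic [2] and for randomized policies [3]. Strong inapproximability results are also known [4], and efficient approximation was posed as an open problem in [5]. Hardness persists when the hidden environment is drawn once and then frozen [6, 7]. These reductions choose hidden dynamics that suit them. We must work with a prescribed chain, which may be arbitrarily close to i.i.d., and we obtain the correct order of the gap for each one. That an agent who forgets behaves like several non-communicating players is an old source of hardness [8]. We use this idea together with Label Cover [9, 10].

Another line of work estimates the total variation distance between product measures [11], in recent work up to universal constants [12]. Treating small deviations quadratically and large ones linearly is classical for sums of independent variables [13], and our divergence in Section 11 follows this principle. The product results do not apply to our problem, in which the observations are dependent and half of them are chosen adversarially.

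The closest papers are [1] and [14]. The model of [1] is a form of the hidden-mode MDP of [15]. Leon and Kara [14] study control under a more general class of dependent noise and give upper bounds on the loss of finite-memory designs. In our normalization, their bound for the i.i.d. design grows like $1/(1-\gamma)$. For two symmetric modes we show that the true growth is $1/\sqrt{1-\gamma}$, and for all finite chains we give a lower bound against all efficient algorithms. It is also known that tabular Q-learning weights hidden variables by their conditional distribution given the observed state [14, 16]. In general this differs from the weighting claimed in [1].

## 3 Notation

The set of distributions on a finite set $\mathcal X$ is $\mathcal P(\mathcal X)$, and $\delta_x$ is the point mass at $x$. We write $\|\cdot\|$ for the $\ell_1$ norm, $\mathrm{TV}(a,b)=\frac12\|a-b\|$, and $\langle a,f\rangle=\sum_x a(x)f(x)$. The relation $\asymp$ hides absolute constants only. We use the convention $0/0=0$.

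## 4 Switching Non-Stationary Markov Decision Processes

Fix $\gamma\in(0,1)$ and an irreducible aperiodic chain $q$ on a finite set $\mathcal E$ of modes, with stationary distribution $\pi$. Let $q_x=q(\cdot\mid x)$, and let $q^2_x$ be the two-step distribution from $x$.

**Definition 1.** An *SNS-MDP over $(q,\gamma)$* consists of finite sets $\mathcal S$ and $\mathcal A$, kernels $p_e(s'\mid s,a)$ and rewards $r_e(s,a)\in[0,1]$ for $e\in\mathcal E$, and an initial distribution $\xi$. Initially $S_0\sim\xi$ and $E_0\sim\pi$ are independent. At time $t$ the reward is $R_t=r_{E_t}(S_t,A_t)$, and then $S_{t+1}\sim p_{E_t}(\cdot\mid S_t,A_t)$ and $E_{t+1}\sim q_{E_t}$ are drawn independently.

As in [1], a *policy* is a map $\mu:\mathcal S\to\mathcal P(\mathcal A)$. Its normalized value is
$$J(\mu)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tR_t\in[0,1].$$
In the notation of [1], this is $(1-\gamma)\langle\xi,\mathbf v^{\mathrm{SNS},\mu}\rangle$. Put $J^\star=\sup_\mu J(\mu)$, and call $J^\star-J(\mu)$ the *loss* of $\mu$.

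For $\nu\in\mathcal P(\mathcal E)$, the *mixture MDP* $M_\nu$ has kernel $\sum_e\nu(e)p_e$ and reward $\sum_e\nu(e)r_e$. Its normalized value is $J_\nu(\mu)$. The averaged environment of [1] is $M_\pi$.

**Definition 2.** For $\nu\in\mathcal P(\mathcal E)$, let
$$d_t(\nu)=\mathrm{TV}\big(\mathrm{Law}(E_0,\dots,E_t),\,\nu^{\otimes(t+1)}\big),\qquad \Delta_\nu=(1-\gamma)\sum_{t\ge0}\gamma^td_t(\nu),\qquad \Delta^\star=\min_\nu\Delta_\nu .$$

These quantities depend only on $(q,\gamma)$ and $\nu$. The minimum exists by continuity, and $\Delta^\star=0$ exactly when the modes are i.i.d.

## 5 Policy Evaluation by Averaging

We begin with a counterexample to Theorem 1 of [1]. Consider the symmetric chain
$$\mathcal E=\{-1,1\},\qquad q(y\mid x)=\tfrac12(1+\rho xy),\qquad 0<|\rho|<1. \tag{1}$$
Take $\mathcal S=\{-1,1\}$, a single action, $p_e(e\mid s)=3/4$ and $r_e(s)=\mathbf 1\{s=e\}$. The assumptions of [1] hold, and the averaged value is $J_\pi=1/2$. However, $\mathbb E[S_tE_t]=\rho/2$ for $t\ge1$, so $J=1/2+\gamma\rho/4$. The proof in [1] treats $S_1$ and $E_1$ as independent given $S_0$, although both depend on $E_0$.

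The following elementary theorem is the correct replacement.

**Theorem 1.** *Let $\nu\in\mathcal P(\mathcal E)$.*

*(a) The supremum of $|J(\mu)-J_\nu(\mu)|$ over all SNS-MDPs over $(q,\gamma)$ and all policies equals $\Delta_\nu$.*

*(b) Every optimal policy of $M_\nu$ has loss at most $2\Delta_\nu$. For every $\varepsilon>0$, there is an instance on which every such policy has loss at least $\Delta_\nu-\varepsilon$.*

*Proof.* See Section 9.

Thus the closed form of [1] holds for all instances only when switching is i.i.d. Moreover, $\pi$ need not be a good choice of weights.

**Proposition 1.** *Let $\varepsilon=1-\gamma$, $\mathcal E=\{0,1\}$, $\pi(1)=\varepsilon$ and $q_x=(1-\varepsilon)\delta_x+\varepsilon\pi$. Then $\Delta^\star\le2\varepsilon$, while $\Delta_\pi\ge\frac12-2\varepsilon$.*

*Proof.* Under the chain, mode 1 appears by time $t$ with probability $d_t(\delta_0)\le\varepsilon+t\varepsilon^2$. The discounted average of this bound is at most $2\varepsilon$. Under i.i.d. sampling from $\pi$, the same event has probability $1-\gamma^{t+1}$, whose discounted average is $1/(1+\gamma)\ge1/2$. ∎

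In this example, ignoring the rare persistent mode gives a much better guarantee than assigning it its stationary weight.

## 6 The Limits of Policy Optimization in SNS-MDPs

We now allow arbitrary algorithms with full knowledge of the model. The pair $(q,\gamma)$ is fixed and rational, and the input is an SNS-MDP over $(q,\gamma)$ with rational data. Let $\alpha(q,\gamma)$ be the infimum of the losses that a polynomial-time algorithm can guarantee on all inputs. Define also
$$\theta=\min_{x,y}\frac{q(y\mid x)}{\pi(y)}\in[0,1].$$

**Theorem 2.** *For every rational $(q,\gamma)$ with $\Delta^\star>0$, there is a number $J_0$ such that it is NP-hard to distinguish SNS-MDPs over $(q,\gamma)$ in which some deterministic policy has value at least $J_0$ from those in which*
$$J^\star<J_0-10^{-8}\max\{\Delta^\star,\ \theta\Delta_\pi\}.$$

*Proof.* See Section 12.

The value of a given policy can be computed exactly from a linear system on $\mathcal S\times\mathcal E$, so Theorem 2 is a lower bound on $\alpha$. Conversely, policy iteration solves $M_\nu$ in polynomial time for fixed $\gamma$ [17], and rational weights bring $\Delta_\nu$ arbitrarily close to $\Delta^\star$. With Theorem 1, this gives the following.

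**Corollary 1.** *If $\mathrm P\ne\mathrm{NP}$, then for every rational $(q,\gamma)$,*
$$10^{-8}\Delta^\star\le\alpha(q,\gamma)\le2\Delta^\star,\qquad 10^{-8}\theta\Delta_\pi\le\alpha(q,\gamma)\le2\Delta_\pi .$$
*In particular, optimal policies are computable in polynomial time if and only if the modes are i.i.d.*

The second pair of inequalities justifies the method of [1] when $\theta$ is bounded below. For the wireless channel used there, comparing the smallest and largest entries of each column gives $\theta\ge0.225$. The lower bound also covers polynomial-time learning algorithms, unless $\mathrm{NP}=\mathrm{RP}$, since we can simulate their data and evaluate their output.

The proof of Theorem 2 rests on a testing problem. Fix $n\ge0$ and put $N=2n+1$. A *record* is a sequence $(c_0,y_0,\dots,c_n,y_n)\in\mathcal E^{N+1}$. One should think of $y_j$ as the true mode at time $2j+1$, and of $c_j$ as the agent's report of the mode at time $2j$. Set
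$$\beta_0=b_0=\pi,\qquad \beta_j=q_{y_{j-1}},\quad b_j=q^2_{y_{j-1}}\quad(j\ge1).$$

**Definition 3.** The *truthful law* $P$ on records is the law of $(E_0,\dots,E_N)$. A law $B$ on records is *blind* if, for every $j$, the conditional law of $y_j$ given $(c_0,y_0,\dots,c_j)$ is $b_j$. The reports $c_j$ may depend arbitrarily on the earlier entries. A *test* is a function $F$ from records to $[0,1]$, and
$$\mathrm{gap}(F)=\mathbb E_PF-\sup_{B\text{ blind}}\mathbb E_BF .$$

**Lemma 1.** *Fix a rational-valued test $F$ and $\zeta>0$. It is NP-hard to distinguish SNS-MDPs over $(q,\gamma)$ in which a deterministic policy has value at least $\gamma^N\mathbb E_PF$ from those in which $J^\star\le\gamma^N(\mathbb E_PF-\mathrm{gap}(F)+\zeta)$.*

*Proof.* See Section 10.

**Lemma 2.** *Let $\Gamma_N=\max\{\min_\nu d_N(\nu),\ \theta d_N(\pi)\}$. There is a rational-valued test with $\mathrm{gap}(F)\ge\Gamma_N/(4\cdot10^6)$.*

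*Proof.* See Section 11.

The reduction in Lemma 1 hides the previous mode among decoys with the same distribution, and finding it requires solving Label Cover. The agent sees the decoys and may report whichever is most convenient, which is why blind laws allow adversarial reports. Lemma 2 says that if such reports can imitate the truth, then the whole chain is close to a single i.i.d. sequence, with only a constant factor lost.

## 7 Two Symmetric Modes

For the chain (1), the bounds take an explicit form, and a direct test gives a nearly maximal gap.

**Theorem 3.** *Let $q$ be given by (1), with $\rho,\gamma$ rational and $|\rho|\le1/2$. Put $\kappa=|\rho|/\sqrt{1-\gamma}$.*

*(a) Every optimal policy of $M_\pi$ has loss at most $\sqrt2\,\gamma\kappa$. If $\mathrm P\neq\mathrm{NP}$, then $\alpha(q,\gamma)\asymp\gamma\min\{1,\kappa\}$.*

*(b) If $\kappa>20$, it is NP-hard to distinguish $J^\star\ge1-11/\kappa$ from $J^\star\le9/\kappa$.*

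*Proof.* See Section 13.

For example, let $\rho\asymp(1-\gamma)^{1/3}$ and $\gamma\to1$. The transition matrix tends to that of a fair coin, yet the best efficiently achievable loss tends to one. Fast mixing alone therefore does not justify averaging, or any efficient correction of it.

## 8 Conclusion

For every hidden chain, the worst-case loss achievable in polynomial time is, up to an absolute constant, its discounted distance from an i.i.d. sequence. Policy iteration on one stationary MDP attains this order, although the weights may have to differ from the stationary distribution.

We have not optimized the constant $10^{-8}$, and the sharp constant remains open. The number of states in our hard instances is linear in the size of the Label Cover instance, but the factor depends on $(q,\gamma)$ and can be very large. Finally, the lower bound concerns the memoryless policies of [1]. An agent that remembers its previous state and action defeats our reduction, and the corresponding threshold for a fixed window of memory is a natural next question.

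## 9 Proof of Theorem 1

Fix a policy $\mu$. Let $f_t(e_0,\dots,e_t)\in[0,1]$ be the expected reward at time $t$ when the modes are set to $e_0,\dots,e_t$. The modes are unaffected by states and actions, so
$$J(\mu)=(1-\gamma)\sum_t\gamma^t\,\mathbb Ef_t(E_0,\dots,E_t).$$
The same expression with i.i.d. modes of law $\nu$ equals $J_\nu(\mu)$. Hence $|J(\mu)-J_\nu(\mu)|\le\Delta_\nu$. If $\mu_\nu$ is optimal for $M_\nu$, then for every $\mu$,
$$J(\mu)\le J_\nu(\mu)+\Delta_\nu\le J_\nu(\mu_\nu)+\Delta_\nu\le J(\mu_\nu)+2\Delta_\nu .$$

For the lower bounds, assume $\Delta_\nu>0$ and take a single action. For $t\le L$, let the state be the word $(E_0,\dots,E_{t-1})$. Pay $1$ at time $t$ if $(E_0,\dots,E_t)$ is more likely under the chain than under $\nu^{\otimes(t+1)}$, and pay $0$ otherwise. After time $L$, move to a sink with reward zero. Then
$$J-J_\nu=(1-\gamma)\sum_{t\le L}\gamma^td_t(\nu),$$
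which tends to $\Delta_\nu$ as $L\to\infty$. This proves (a).

Now add a second action at the initial state that pays $J_\nu+\varepsilon'$ immediately and forever, where $0<\varepsilon'<J-J_\nu$. At other states the two actions coincide. Every optimal policy of $M_\nu$ chooses the new action and loses $J-J_\nu-\varepsilon'$. This proves (b). ∎

## 10 Proof of Lemma 1

A Label Cover instance is a bipartite graph on $\mathcal U\cup\mathcal V$, without isolated vertices, with a map $\sigma_{uv}:[k]\to[k]$ on each edge. A labeling $\ell$ satisfies the edge $(u,v)$ if $\sigma_{uv}(\ell(u))=\ell(v)$. We use the following known result.

**Proposition 2** ([9, 10]). *For every $\eta>0$ there is a $k$ such that it is NP-hard to distinguish instances in which some labeling satisfies every edge from instances in which no labeling satisfies more than an $\eta$ fraction of the edges.*

Let $m=|\mathcal E|$, and choose $\eta$ with $(n+1)\sqrt{m\eta}\le\zeta$.

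### 10.1 Construction

The action set is $[k]$. Round $j\in\{0,\dots,n\}$ occupies times $2j$ and $2j+1$. It starts in a state $(w,u)$, where $w$ is the record of the earlier rounds and $u\in\mathcal U$ is the endpoint of a fresh uniformly random edge. Initially $w$ is empty.

1. In state $(w,u)$, under mode $e$ and action $a$, draw a uniformly random edge $(u,v)$ at $u$ and set $z=\sigma_{uv}(a)$. Form $\mathbf x\in\mathcal E^k$ by setting $x_z=e$ and drawing the other coordinates independently from $\beta_j$. Move to $(w,v,\mathbf x)$.

2. In state $(w,v,\mathbf x)$, under mode $y$ and action $i$, append $(c_j,y_j)=(x_i,y)$ to $w$. If $j<n$, start the next round. If $j=n$, pay $F$ of the completed record, and move to an absorbing state that pays this amount forever.

All other rewards are zero, so $J(\mu)=\gamma^N\mathbb E_\mu F$. Since $m,n,k$ are constants, the construction takes polynomial time.

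### 10.2 Completeness

Suppose $\ell$ satisfies every edge. Play $\ell(u)$ in $(w,u)$ and $\ell(v)$ in $(w,v,\mathbf x)$. Then $i=z$ in every round, the record is $(E_0,\dots,E_N)$, and the value is $\gamma^N\mathbb E_PF$.

### 10.3 Soundness

Suppose no labeling satisfies more than an $\eta$ fraction of the edges. Fix a policy $\mu$ and condition on the record $w$ at the start of round $j$.

For $j\ge1$, the last entry of $w$ is $E_{2j-1}$. Hence, for every $j$, the mode $E_{2j}$ has law $\beta_j$ and is independent of $(u,a,v,z)$. It follows that $\mathbf x\sim\beta_j^{\otimes k}$ independently of $(v,z)$.

Let $h_v(i)=\Pr[z=i\mid w,v]$. Label each $v$ by a maximizer of $h_v$, and label each $u$ at random according to $\mu(\cdot\mid w,u)$. The expected fraction of satisfied edges is $\mathbb E_v\max_ih_v(i)$. Therefore
$$\mathbb E_v\sum_ih_v(i)^2\le\mathbb E_v\max_ih_v(i)\le\eta .$$

Given $(w,v,\mathbf x)$, the mode $E_{2j}=x_z$ has law $\hat\beta=\sum_ih_v(i)\delta_{x_i}$. Given $(w,v)$, the number $\hat\beta(e)$ has mean $\beta_j(e)$ and variance at most $\beta_j(e)\sum_ih_v(i)^2$. Thus
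$$\mathbb E\|\hat\beta-\beta_j\|\le\sum_e\sqrt{\eta\,\beta_j(e)}\le\sqrt{m\eta}.$$

The second action depends only on $(w,v,\mathbf x)$ and on independent randomness. So, given this state and the action, $y_j$ has law $\hat\beta q$. Since $b_j=\beta_jq$, convexity of the norm gives
$$\mathbb E\,\big\|\mathrm{Law}(y_j\mid w,c_j)-b_j\big\|\le\sqrt{m\eta}.$$

Let $B$ be the law that generates each $c_j$ with the same conditional distribution as under $\mu$, and generates $y_j$ from $b_j$. On histories of probability zero under $\mu$, choose $c_j$ arbitrarily. Then $B$ is blind. Coupling the two laws entry by entry bounds their total variation distance by $(n+1)\sqrt{m\eta}\le\zeta$. Hence $\mathbb E_\mu F\le\mathbb E_PF-\mathrm{gap}(F)+\zeta$. ∎

*Remark.* Mixing every $p_e$ with the uniform kernel at weight $(1-\gamma)\zeta'$ changes every value by at most $\zeta'$. Our hardness results therefore also hold under the irreducibility and aperiodicity assumption that [1] places on each mode.

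## 11 Proof of Lemma 2

We may assume $\Gamma_N>0$. Put $\lambda=10^{-4}\Gamma_N$, so that $\lambda\le10^{-4}$. Suppose, for a contradiction, that
$$\mathrm{gap}(F)\le\lambda/384\quad\text{for every test }F. \tag{2}$$
We will deduce $\Gamma_N\le6000\lambda$, which is false. Some test therefore has gap greater than $\lambda/384>\Gamma_N/(4\cdot10^6)$, and a sufficiently close rational approximation of it proves the lemma.

### 11.1 A Divergence at Scale $\lambda$

For $a,b\in\mathcal P(\mathcal E)$, define
$$\phi(a,b)=\sum_y\omega(a(y),b(y)),\qquad \omega(s,t)=\frac{(s-t)^2}{|s-t|+\lambda(s+t)} .$$

**Lemma 3.** *The function $\phi$ is symmetric and convex, and it has the following properties.*

*(a) $\|a-b\|-2\lambda\le\phi(a,b)\le\|a-b\|$.*

*(b) $\phi(a,b)\le4\phi(a,a')+4\phi(a',b)$ for every $a'\in\mathcal P(\mathcal E)$.*

*(c) Let $Q,Q'$ be laws of a finite sequence $(Y_t)$ in $\mathcal E$, with conditional laws $a_t,a_t'$ given the past. Then*
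$$\mathrm{TV}(Q,Q')\le\lambda+7\,\mathbb E_Q\sum_t\phi(a_t,a'_t).$$

*Proof.* We have $\omega(s,t)=(s+t)\chi\big(\frac{s-t}{s+t}\big)$, where $\chi(u)=u^2/(|u|+\lambda)$ is even and convex. This gives symmetry and convexity.

(a) The upper bound holds term by term. With $d=\|a-b\|$, Cauchy–Schwarz gives $\phi(a,b)\ge d^2/(d+2\lambda)\ge d-2\lambda$.

(b) Take $r,s,t\ge0$ and put $d=|r-t|$. By symmetry, assume $d'=|r-s|\ge d/2$. Then $r+s\le r+t+3d'$, so
$$\omega(r,s)\ge\frac{d'^2}{2d'+\lambda(r+t)}\ge\frac{d^2/4}{d+\lambda(r+t)}=\frac{\omega(r,t)}4 .$$
The second inequality uses monotonicity in $d'$. Now sum over coordinates.

(c) Write $\phi_t=\phi(a_t,a_t')$ and $K=\mathbb E_Q\sum_t\phi_t$. Let $\mathcal L_t$ be the set of $y$ with $|a_t(y)-a'_t(y)|>\lambda(a_t(y)+a'_t(y))$. Outside $\mathcal L_t$ we have $|a'_t(y)-a_t(y)|\le a_t(y)/2$. The definition of $\omega$ then gives
$$\sum_{y\in\mathcal L_t}|a'_t(y)-a_t(y)|\le2\phi_t,\qquad \sum_{y\notin\mathcal L_t}\frac{(a'_t(y)-a_t(y))^2}{a_t(y)}\le5\lambda\phi_t. \tag{3}$$

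Let $U_t=a'_t(Y_t)/a_t(Y_t)-1$ and $V_t=U_t\mathbf 1\{Y_t\notin\mathcal L_t\}$. We use three elementary inequalities: $(1-xy)^+\le(1-x)^++(1-y)^+$ for $x,y\ge0$; $1-x\le-\log x$; and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. They yield
$$\mathrm{TV}(Q,Q')=\mathbb E_Q\Big(1-\prod_t(1+U_t)\Big)^+\le\mathbb E_Q\Big[\sum_t|U_t-V_t|+\Big|\sum_tV_t\Big|+\sum_tV_t^2\Big].$$

By (3), the first and third terms contribute at most $2K$ and $5\lambda K\le K$. Since $a'_t-a_t$ sums to zero, the conditional mean of $V_t$ has absolute value at most $2\phi_t$. The centered $V_t$ are martingale differences, so the middle term contributes at most
$$2K+\sqrt{5\lambda K}\le\lambda+\tfrac{13}4K.$$
The total is at most $\lambda+7K$. ∎

### 11.2 A Martingale Test

Define
$$\Psi(x)=\sum_cq_x(c)\,\phi(q_c,q_x^2).$$
This measures how much the intermediate mode helps to predict the mode two steps after $x$.

**Lemma 4.** *Under (2),*
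$$\mathbb E\|q_{E_0}-\pi\|\le3\lambda,\qquad \Pr\Big[\sum_{t=0}^{2n-1}\Psi(E_t)>2\lambda\Big]\le\frac18. \tag{4}$$

*Proof.* For a record, put $\psi_j=\phi(q_{c_j},b_j)$ and
$$f_j(y)=\frac{q_{c_j}(y)-b_j(y)}{|q_{c_j}(y)-b_j(y)|+\lambda(q_{c_j}(y)+b_j(y))},\qquad X_j=f_j(y_j)-\langle b_j,f_j\rangle .$$
Then $|X_j|\le2$. Condition on $(c_0,y_0,\dots,c_j)$. Under any blind law, $X_j$ has mean zero. Under $P$, it has mean $\psi_j$ and variance at most $\langle q_{c_j},f_j^2\rangle\le\psi_j/\lambda$.

Let $W_i=\sum_{j<i}X_j$ and $D_i=\sum_{j<i}\psi_j$. Let $T$ be the first $i\le n$ with $|W_i|>2$ or $D_i>\lambda$, and put $T=n+1$ if there is none. The event $\{j<T\}$ is determined by the rounds before $j$.

Since $|W_T|\le4$, the function $F=\frac12+W_T/8$ is a test. Its mean is $1/2$ under every blind law, and $1/2+\mathbb E_PD_T/8$ under $P$. Hence (2) and orthogonality of martingale differences give
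$$\mathbb E_PD_T\le\frac\lambda{48},\qquad \mathbb E_P(W_T-D_T)^2\le\frac{\mathbb E_PD_T}\lambda\le\frac1{48}.$$
As $T\ge1$, we have $\mathbb E_P\psi_0\le\lambda/48$. Lemma 3(a) now gives the first inequality in (4).

If $T\le n$, then $D_T>\lambda$ or $|W_T-D_T|>1$. Thus $P(T\le n)\le2/48$. For $j\ge1$, the conditional mean of $\psi_j$ under $P$, given the earlier rounds, is $\Psi(y_{j-1})$. Therefore $\mathbb E_P\sum_{1\le j<T}\Psi(y_{j-1})\le\lambda/48$, and Markov's inequality gives
$$\Pr\Big[\sum_{j=1}^n\Psi(E_{2j-1})>\lambda\Big]\le\frac2{48}+\frac1{48}=\frac1{16}.$$
By stationarity, the same bound holds with $E_{2j-2}$ in place of $E_{2j-1}$. A union bound completes the proof. ∎

If $n=0$, then (4) gives $\Gamma_1\le d_1(\pi)\le3\lambda/2$, which is the desired contradiction. From now on, assume $n\ge1$.

### 11.3 Choice of the Weights

Let $\mathcal G=\{x:\|q_x-\pi\|\le1/2\}$. By (4), $\pi(\mathcal G)\ge1-6\lambda$. Also by (4), with probability at least $7/8$, at least half of the values $\Psi(E_0),\dots,\Psi(E_{2n-1})$ are at most $2\lambda/n$. Stationarity then gives $\pi\{\Psi\le2\lambda/n\}\ge7/16$. We can therefore choose $x^\star\in\mathcal G$ with $\Psi(x^\star)\le2\lambda/n$. Set
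$$\nu=q^2_{x^\star},\qquad g(c)=\phi(q_c,\nu).$$

For $x\in\mathcal G$, the weights $\min\{q_x(c),q_{x^\star}(c)\}$ sum to at least $1/2$. Multiply the inequality $\phi(q_x^2,\nu)\le4\phi(q_x^2,q_c)+4\phi(q_c,\nu)$ by these weights and sum over $c$. This gives $\phi(q_x^2,\nu)\le8\Psi(x)+8\Psi(x^\star)$. Applying Lemma 3(b) again,
$$\langle q_x,g\rangle\le4\Psi(x)+4\phi(q^2_x,\nu)\le36\big(\Psi(x)+2\lambda/n\big)\qquad(x\in\mathcal G). \tag{5}$$

Similarly, the weights $\min\{\pi(c),q_{x^\star}(c)\}$ sum to at least $3/4$. Apply them to $\|\pi-\nu\|\le\|\pi-q_c\|+\|q_c-\nu\|$. By (4) and Lemma 3(a),
$$\tfrac34\|\pi-\nu\|\le3\lambda+\Psi(x^\star)+2\lambda\le7\lambda.$$
Using (4) and Lemma 3(a) once more, we obtain
$$\|\pi-\nu\|\le10\lambda,\qquad\langle\pi,g\rangle\le13\lambda,\qquad g(x)\ge\tfrac12-12\lambda\ge\tfrac14\quad(x\notin\mathcal G). \tag{6}$$

Let $\tau$ be the first $t<2n$ at which $E_t\notin\mathcal G$ or $\sum_{s\le t}\Psi(E_s)>2\lambda$. Put $\tau=2n$ if there is none. The event $\{t<\tau\}$ is determined by $E_0,\dots,E_t$, so (5) and (6) give
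$$\Phi:=\mathbb E\sum_{t=0}^\tau g(E_t)=\langle\pi,g\rangle+\mathbb E\sum_{t<\tau}\langle q_{E_t},g\rangle\le13\lambda+36(2\lambda+4\lambda)=229\lambda. \tag{7}$$
By (6), $\Pr[E_\tau\notin\mathcal G]\le4\Phi$. With (4), this yields
$$P(\tau<2n)\le\tfrac18+916\lambda\le\tfrac14. \tag{8}$$

### 11.4 A Renewal Argument

The probability in (8) may be much larger than $\lambda$, so we cannot discard that event. Instead, we restart the comparison after time $\tau$.

Consider two further laws of $(E_0,\dots,E_N)$. Under $P'$, draw $E_0\sim\pi$, draw $E_{t+1}\sim\nu$ for $t\le\tau$, and draw $E_{t+1}\sim q_{E_t}$ for $t>\tau$. Let $P''=\pi\otimes\nu^{\otimes N}$. Lemma 3(c) and (7) give
$$\mathrm{TV}(P,P')\le\lambda+7\Phi\le1604\lambda\le\tfrac14 .$$
In particular, $P'(\tau<2n)\le1/2$.

Let $H(x)\in[0,1]$ be the total variation distance between $\mathrm{Law}(E_1,\dots,E_N\mid E_0=x)$ under the chain and $\nu^{\otimes N}$. Put $d=\mathrm{TV}(P,P'')=\langle\pi,H\rangle$.

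The laws $P'$ and $P''$ agree through time $\tau+1$, which is the whole sequence when $\tau=2n$. When $\tau<2n$, the mode $E_{\tau+1}$ is a fresh sample from $\nu$, and the two continuations are at distance at most $H(E_{\tau+1})$. Hence, by (6),
$$\mathrm{TV}(P',P'')\le\tfrac12\langle\nu,H\rangle\le\tfrac12(d+5\lambda).$$
The triangle inequality gives $d\le1604\lambda+\frac12(d+5\lambda)$. Therefore
$$d\le3213\lambda,\qquad d_N(\nu)\le d+\mathrm{TV}(\pi,\nu)\le3218\lambda. \tag{9}$$

It remains to bound $\theta d_N(\pi)$. Since $\langle q_x,g\rangle\ge\theta\langle\pi,g\rangle$ for every $x$, equations (7) and (8) imply
$$\Phi\ge\theta\langle\pi,g\rangle(1+\mathbb E\tau)\ge\tfrac34\theta N\langle\pi,g\rangle .$$
Convexity and $\pi=\sum_c\pi(c)q_c$ give $\phi(\pi,\nu)\le\langle\pi,g\rangle$. By Lemma 3(c),
$$\theta\,\mathrm{TV}(\pi^{\otimes(N+1)},P'')\le\lambda+7\theta N\langle\pi,g\rangle\le\lambda+\tfrac{28}3\Phi\le2139\lambda .$$
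Thus $\theta d_N(\pi)\le d+2139\lambda\le5352\lambda$. Together with (9), this gives $\Gamma_N\le6000\lambda$, the required contradiction. ∎

## 12 Proof of Theorem 2

We claim that some odd $N$ satisfies
$$\gamma^N\Gamma_N\ge\tfrac1{24}\max\{\Delta^\star,\theta\Delta_\pi\}. \tag{10}$$
Since $24\cdot4\cdot10^6<10^8$, the theorem then follows from Lemmas 1 and 2, with $J_0=\gamma^N\mathbb E_PF$ and $\zeta$ sufficiently small.

The sequence $d_t(\nu)$ is nondecreasing. Compare the chain with the process that follows it through time $s$ and then samples i.i.d. from $\nu$. The Markov property and stationarity give
$$d_{s+t}(\nu)\le d_s(\nu)+\mathrm{TV}\big(\mathrm{Law}(E_0,\dots,E_t),\pi\otimes\nu^{\otimes t}\big)\le d_s(\nu)+d_t(\nu)+d_0(\nu). \tag{11}$$

Suppose $\gamma>1/2$. Let $N$ be the least odd positive integer with $\gamma^N\le1/2$. Then $\gamma^N>\gamma^2/2>1/8$. By (11), $d_t(\nu)\le(1+2\lfloor t/N\rfloor)d_N(\nu)$. Hence, for every $\nu$,
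$$\Delta_\nu\le\Big(1+\frac{2\gamma^N}{1-\gamma^N}\Big)d_N(\nu)\le3d_N(\nu),$$
and (10) follows.

Suppose $\gamma\le1/2$, and take $N=1$. Since $d_0(\pi)=0$, inequality (11) gives $d_t(\pi)\le t\,d_1(\pi)$, so $\Delta_\pi\le2\gamma d_1(\pi)$. For every $\nu$, we have $d_1(\pi)\le d_1(\nu)+2d_0(\nu)\le3d_1(\nu)$. Thus $\Delta_\pi\le6\gamma\Gamma_1$, and (10) follows again. ∎

## 13 Proof of Theorem 3

(a) Under the chain, the products $E_{s-1}E_s$ are i.i.d. signs of mean $\rho$, independent of $E_0$. Under i.i.d. uniform modes, they are i.i.d. signs of mean zero, again independent of $E_0$. So $d_t(\pi)$ is the distance between $t$ biased and $t$ fair signs.

The relative entropy per sign is at most $\rho^2$, and Pinsker's inequality gives $d_t(\pi)\le|\rho|\sqrt{t/2}$. By Cauchy–Schwarz,
$$(1-\gamma)\sum_{t\ge1}\gamma^t\sqrt t\le\frac{\gamma}{\sqrt{1-\gamma}}.$$
Since also $d_0(\pi)=0$, we get $\Delta_\pi\le\gamma\min\{1,\kappa/\sqrt2\}$. The bound on the loss follows from Theorem 1.

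For the converse, we use the inequality of [11]: for an absolute constant $c_1>0$ and all distributions $a,b$,
$$\mathrm{TV}(a^{\otimes t},b^{\otimes t})\ge c_1\min\{1,\sqrt t\,\mathrm{TV}(a,b)\}.$$
Take $t_0=\lceil1/(2(1-\gamma))\rceil$. Bernoulli's inequality gives $\gamma^{t_0}\ge\gamma/2$, so
$$\Delta_\pi\ge\gamma^{t_0}d_{t_0}(\pi)\ge\tfrac12c_1\gamma\min\{1,\kappa/\sqrt8\}.$$
Since $\theta=1-|\rho|\ge1/2$, Corollary 1 completes the proof of (a).

(b) Use $L=n+1=\lceil\kappa/\rho^2\rceil$ rounds. With $y_{-1}=0$, define
$$Z=\mathrm{sign}(\rho)\sum_{j=0}^nc_j\,(y_j-\rho^2y_{j-1}),\qquad F=\mathbf 1\{Z\ge3L|\rho|/8\}.$$
The distribution $b_j$ has mean $\rho^2y_{j-1}$. Condition on the rounds before $j$. Under a blind law, the $j$th term of $Z$ has mean zero. Under $P$, it has mean $|\rho|(1-\rho^2y_{j-1}^2)\ge3|\rho|/4$. In both cases its second moment is the variance of $b_j$, which is at most one.

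Chebyshev's inequality for the martingale part of $Z$ bounds both error probabilities by $64/(9L\rho^2)\le8/\kappa$. Thus $\mathbb E_PF\ge1-8/\kappa$, and $\mathbb E_BF\le8/\kappa$ for every blind $B$.

Finally, $N=2L-1\le2\kappa/\rho^2+1$ and $1-\gamma=\rho^2/\kappa^2$. Hence $\gamma^N\ge1-N(1-\gamma)\ge1-3/\kappa$. By Lemma 1 with $\zeta=1/\kappa$, it is NP-hard to distinguish
$$J^\star\ge(1-3/\kappa)(1-8/\kappa)\ge1-11/\kappa$$
from $J^\star\le9/\kappa$. ∎
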